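# How Far Can the Collision Cone Be Shifted Among $N$ Moving Obstacles?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shifted collision-cone control barrier function lets a robot approach an obstacle at a state-dependent rate, the *allowance*, and is proved safe for one obstacle. We determine how much allowance remains possible among $N$ obstacles if no accepted state may lead to an inevitable collision. The obstacles have constant velocities of magnitude at most $\bar u>0$ and may overlap one another. Consider a kinematic bicycle with speed $v>\bar u$, safety radius $r$ and turning radius at most $3r/4$, such as the vehicle on which the barrier was tested, and let $q=r(v+\bar u)/(v-\bar u)$. The allowance must vanish below the distance $(N-7)q$, and it can be arbitrarily large beyond $(N+3)q$. Likewise, the shortest safe time horizon of the velocity obstacle lies between $N-7$ and $N+2$ times $r/(v-\bar u)$. For other bicycles the growth is still linear in $N$. If $v\le\bar u$, four obstacles rule out every per-obstacle relaxation of the cone.

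## I. Introduction

A safety filter for a vehicle in traffic usually tests each obstacle separately and accepts a state when all tests pass. The classical test is the velocity obstacle [1], enforced by the Collision-Cone Control Barrier Function (C3BF) [2]. It accepts an obstacle when the robot would never hit it at its present velocity. This is sound for any number of obstacles, because keeping that velocity avoids all of them at once. It is also conservative, because a collision an hour away counts the same as one a second away.

Several methods relax the test. Truncated velocity obstacles ignore collisions beyond a time horizon [3]–[5]. The Dynamic Parabolic CBF (DPCBF) [6] changes the shape of the cone. The shifted collision-cone CBF (SC3BF) of Kashiri and Yazıcıoğlu [7] moves its apex by an allowance. They prove that a nonzero allowance is always available for one obstacle, and they evaluate it among up to 100.

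Once the cone is relaxed, the robot may have to maneuver, and obstacles that pass the test may block the maneuver. We ask how far the relaxation can go before every maneuver can be blocked. Our contributions are as follows:

1. For $v>\bar u>0$, we construct a trap of at most $N-1$ obstacles, possibly overlapping, that all pass the cone test. It makes a collision inevitable when one given further obstacle has time to collision below $(N-7)r/(v-\bar u)$. This limits every per-obstacle relaxation of the cone, whatever the controller.
2. We give a fixed list of at most $N+2$ maneuvers. If the turning radius is at most $3r/4$ and all times to collision are at least $(N+2)r/(v-\bar u)$, one of them avoids all $N$ obstacles forever. For other bicycles this time grows by a factor independent of $N$.
3. We deduce the distance at which an allowance can first be positive. Under the same turning condition, its leading constant is exact.

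## II. Background

### A. Bicycle Dynamics and Obstacle Model

We use the model of [7]. Write $e_\theta=(\cos\theta,\sin\theta)$, and let $z^\perp$ be $z$ rotated counterclockwise by $\pi/2$. The position $\mathbf p$, heading $\theta$ and speed $v\ge0$ obey

$$
\dot{\mathbf p}=v\,(e_\theta+\beta e_\theta^\perp),\qquad \dot\theta=v\beta/\ell_r,\qquad \dot v=a, \tag{1}
$$

with $|a|\le a_{\max}$ and $|\beta|\le\beta_{\max}$. At full steering, $\mathbf p$ moves on a circle whose radius is the *turning radius*

$$R=\ell_r\sqrt{1+\beta_{\max}^2}\,/\,\beta_{\max}.$$

The robot *coasts* when $a=\beta=0$.

An obstacle has center $\mathbf p_o+tu$, where the velocity $u$ is constant and $|u|\le\bar u$. We assume $\bar u>0$ throughout. A *collision* occurs when $\mathbf p$ is in the obstacle's *disk*, the open disk of radius $r=r_r+r_o$ about its center. Here $r_r$ and $r_o$ are the radii of the two bodies. Obstacles do not interact with one another.

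We choose coordinates so that initially $\mathbf p=0$ and $\theta=0$. We consider only obstacles with $\rho:=|\mathbf p_o|\ge r$, and write $d=\sqrt{\rho^2-r^2}$. The *time to collision* is

$$\tau=\inf\{t\ge0:\ |tve_0-\mathbf p_o-tu|<r\}\in[0,\infty].$$

### B. The Shifted Cone

Let $\Delta v_\parallel$ and $\Delta v_\perp$ be the components of $ve_0-u$ along and across $\mathbf p_o$. SC3BF accepts an obstacle when

$$h=-r(\Delta v_\parallel-c)+d\,|\Delta v_\perp|\ \ge\ 0. \tag{2}$$

For $c=0$ this is the cone test, which is equivalent to $\tau=\infty$. The choice in [7] is $c=\kappa d^{\,p}v^2$. We call any function $c(d,v)\ge0$ an *allowance*, with no regularity required.

### C. Related Work: Horizons and Inevitable Collisions

The guarantees of DPCBF and SC3BF concern one obstacle, and [6, Remark 1] leaves their composition open. Han and Han [8] derive an allowance from a turning maneuver. They use it as a soft constraint, and their invariance theorem also concerns one obstacle.

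Fraichard and Asama [9] introduced inevitable collision states, and it is known from their work that obstacles can be avoidable separately but not jointly. Wu et al. [10, Prop. 7] exhibit such states for pairwise braking barriers among three cooperating robots. They also show that no fixed reduction of the assumed braking capability repairs this for all team sizes.

The closest work on our question is [3], [4]. There the horizon is chosen for each obstacle from the minimum time needed to avoid that obstacle, so it does not depend on $N$. Matveev, Hoy and Savkin [11] guarantee avoidance of many slower obstacles under assumptions on their spacing. We assume no spacing, and we know of no earlier matching bounds on the horizon in terms of $N$.

Our escape argument uses the idea behind path diversity [12], which is to fix a list of paths of which each obstacle blocks few. The new step is a list for the bicycle in which each accepted moving obstacle blocks at most one path, at the optimal spacing.

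## III. Proposed Method

### A. Safe Rules

**Definition.** Fix the state of the robot. A *rule* is a set $\mathcal A$ of obstacles that contains every obstacle with $\tau=\infty$. It is *$N$-safe* if, for any choice of at most $N$ obstacles from $\mathcal A$, some admissible input avoids all of them for all $t\ge0$.

Every allowance defines a rule through (2), and every horizon $T$ defines the rule $\{\tau\ge T\}$. A test that rejects some obstacles with $\tau=\infty$ is not a rule, and our lower bound is not claimed for it.

A filter that guarantees safety from every state it accepts must have an $N$-safe test. The converse need not hold, since $N$-safety does not assert that a particular quadratic program stays feasible.

### B. Proposed Maneuvers

Let $v>\bar u$ and $\alpha=\arccos(\bar u/v)$. The *left swerve at time $s$* coasts until time $s$ and then applies

$$a=0,\qquad \beta=\min\Bigl\{\beta_{\max},\ \frac{\cos\theta-\cos\alpha}{\sin\theta}\Bigr\}, \tag{3}$$

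with $\beta=\beta_{\max}$ at $\theta=0$. The robot steers fully until its velocity along the original heading has fallen to $\bar u$, and then holds that component. The *right swerve* is the mirror image. Neither changes $v$, so both respect any limits on it.

We space the swerves by the time

$$
L=\begin{cases}\dfrac{2r}{v-\bar u}&\text{if }R\le \tfrac34r,\\[3mm]
\dfrac{2r}{v-\bar u}+\dfrac{\alpha\,\ell_r}{v\beta_{\max}}&\text{otherwise.}\end{cases} \tag{4}
$$

### C. Main Results

The first theorem limits what any rule can accept.

**Theorem 1 (Trap).**

(a) *If $v>\bar u$ and $N\ge8$, every obstacle in an $N$-safe rule has*
$$\tau\ \ge\ \frac{(N-7)\,r}{v-\bar u}.$$

(b) *If $v\le\bar u$ and $N\ge4$, the only $N$-safe rule is the cone test $\{\tau=\infty\}$.*

*Both statements hold even if the robot may follow any continuous path.*

*Proof:* See Appendix A.

The trap in (a) is a corridor that travels at nearly the speed $\bar u$ and slowly closes. Its only exit is the position of the coasting robot at one chosen time. Each pair of obstacles adds almost $2r$ to its length, and so confines the robot for almost $2r/(v-\bar u)$ longer. When $R\le3r/4$, the next theorem shows that no arrangement of obstacles achieves a better rate.

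**Theorem 2 (Escape).** *Let $v>\bar u$, and let at most $N$ obstacles each have $\tau\ge(N+2)L/2$. Then either coasting, or a left or right swerve at one of the times $0,L,\dots,(\lceil N/2\rceil-1)L$, avoids all of them for all $t\ge0$.*

*Proof:* See Appendix B.

Let $T_N$ be the infimum of the horizons $T$ for which $\{\tau\ge T\}$ is $N$-safe. For $v>\bar u$ and $R\le3r/4$, the two theorems give

$$\frac{(N-7)\,r}{v-\bar u}\ \le\ T_N\ \le\ \frac{(N+2)\,r}{v-\bar u}. \tag{5}$$

Because Theorem 1 covers all rules, truncating the cone is nearly the best possible relaxation. Every $N$-safe rule lies within the truncation at the left end of (5), and the truncation at the right end is $N$-safe.

The obstacles of the trap overlap one another. For obstacles smaller than the robot, the lower bound in (5) does not need this.

**Proposition 3 (Disjoint obstacles).** *Let $v>\bar u$, $N\ge8$, $r_o<r_r$ and $T<(N-7)r/(v-\bar u)$. There are at most $N$ obstacles, each with $\tau\ge T$, whose bodies never touch one another and which no continuous path of the robot avoids.*

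*Proof:* See Appendix A.

### D. Choosing the Allowance

**Corollary 4 (Critical distance).** *Let $v>\bar u$.*

(a) *An allowance whose rule is $N$-safe has $c(d,v)=0$ whenever*
$$d<(N-7)\,r\,\frac{v+\bar u}{v-\bar u}.$$

(b) *Every allowance that vanishes for $d<r+(v+\bar u)(N+2)L/2$ gives an $N$-safe rule, however large it is elsewhere. If $R\le3r/4$, this distance equals*
$$r+(N+2)\,r\,\frac{v+\bar u}{v-\bar u}.$$

*If instead $v\le\bar u$ and $N\ge4$, only $c(\cdot,v)\equiv0$ gives an $N$-safe rule.*

*Proof:* See Appendix C.

Reducing the gain therefore cannot make up for additional obstacles. For every $\kappa>0$ and $p\ge1$, the allowance $\kappa d^{\,p}v^2$ fails to be 8-safe at every positive speed. This is consistent with the single-obstacle theorems of [7]. Among many obstacles, the parameter that matters is the distance at which the allowance starts.

## IV. Evaluation

We evaluate the bounds for the parameters of [7]: $r=1$ m, $\ell_r=0.2$ m, $\beta_{\max}=0.28$ and $\bar u=1.2$ m/s. These give $R<0.742$ m, so the turning condition holds. Table I uses the top speed $v=3.5$ m/s, at which the bounds are smallest.

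**Table I.** Bounds from (5) and Corollary 4, rounded outward.

| Obstacles | Shortest safe horizon | Distance at which an allowance can start |
|---|---|---|
| 20 | 5.6 to 9.6 s | 26.5 to 46.0 m |
| 50 | 18.6 to 22.7 s | 87.8 to 107.3 m |
| 100 | 40.4 to 44.4 s | 190.0 to 209.5 m |

In the experiments of [7], all obstacles start within 32 m of the robot. For 50 or 100 obstacles, no allowance that is positive anywhere in that range has a worst-case guarantee. This does not conflict with the good performance reported on random instances.

## V. Conclusion

Among $N$ slower constant-velocity obstacles, a bicycle with turning radius at most $3r/4$ can relax the collision cone up to the horizon $(N+O(1))\,r/(v-\bar u)$ and no further. At that horizon a fixed list of maneuvers suffices to avoid collision. The additive constant in (5) remains open, as does the exact leading constant for larger turning radii.

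## Appendix A. Proofs of Theorem 1 and Proposition 3

A segment of length less than $2r$ between two centers is covered by their disks. We use such segments to enclose the robot.

**Lemma 5.** *Let $\Pi(t)$, $t\in[t',t'']$, be compact convex sets that vary continuously in the Hausdorff distance. Suppose that at each time the disks cover the boundary of $\Pi(t)$. A collision-free continuous path that is in $\Pi(t')$ at time $t'$ is in the interior of $\Pi(t)$ at every $t\in[t',t'']$.*

*Proof.* The set of times at which the path is in $\Pi(t)$ is nonempty and closed. At such a time the path is not on the boundary, so it is in the interior. By convexity and continuity it is also in the interior at nearby times. The set is therefore open as well, and so it is the whole interval. ∎

### A. The Corridor

Suppose that a rule contains an obstacle $O$ with $\tau<(N-7)r/(v-\bar u)$. Choose $T$ with $0<T<(N-7)r/(v-\bar u)$ such that the coasting robot is in the disk of $O$ at time $T$. Let $n=\lfloor(N-6)/2\rfloor\ge1$, so that $(v-\bar u)T<2nr$ and $2n+5\le N-1$.

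For a small $\varepsilon>0$, put

$$
u_0=\sqrt{\bar u^2-\varepsilon^2},\qquad \nu=v-u_0,\qquad X=\nu T,\qquad (b_1,b_2)=\frac{r\,(\varepsilon,\nu)}{\sqrt{\varepsilon^2+\nu^2}}.
$$

We work in the frame moving with velocity $u_0e_0$, in which the coasting robot is at $(\nu t,0)$. Let $x_i=i(X-b_1)/n$ and $y_\pm(t)=b_2\pm\varepsilon(T-t)$. The trap consists of

- a *back* obstacle at $(-r,0)$;
- *wall* obstacles at $(x_i,\pm y_+(t))$, for $i=0,\dots,n$;
- two *door* obstacles at $(X+b_1,\pm y_-(t))$.

These $2n+5$ obstacles have constant velocities of magnitude at most $\bar u$ in the original frame. We have $b_2<r$. As $\varepsilon\to0$, we also have $b_1\to0$, $b_2\to r$ and $X\to(v-\bar u)T$. We can therefore fix $\varepsilon$ so that

$$
0<X-b_1<2nr,\qquad \varepsilon T<\min(b_2,r/2),\qquad b_1<r/2. \tag{6}
$$

*Step 1: every trap obstacle has $\tau=\infty$.* The coasting robot moves directly away from the back obstacle. Relative to the coasting robot, an upper wall center is at

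$$(x_i-x_n,0)+(-b_1,b_2)+(T-t)(\nu,\varepsilon).$$

Since $b_1\nu=b_2\varepsilon$ and $x_i\le x_n$, its inner product with the unit vector $(-b_1,b_2)/r$ is at least $r$. The upper door center is at $(b_1,b_2)+(T-t)(\nu,-\varepsilon)$, whose inner product with $(b_1,b_2)/r$ equals $r$. The lower obstacles are symmetric. Hence the rule contains the whole trap.

*Step 2: the robot is enclosed until time $T$.* For $0\le t\le T$ we have $0<y_-\le b_2\le y_+<3r/2$. Let $\Pi(t)$ be the convex hull of all trap centers. Its boundary consists of segments between centers, of four kinds:

- back to wall, of length $\sqrt{r^2+y_+^2}$;
- along a wall, of length $(X-b_1)/n$;
- wall to door, of length $2\sqrt{b_1^2+\varepsilon^2(T-t)^2}$;
- door to door, of length $2y_-\le2b_2$.

By (6) and $b_2<r$, all are shorter than $2r$. Since $0\in\Pi(0)$, Lemma 5 puts every collision-free path in $\Pi(T)$ at time $T$.

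*Step 3: no point of $\Pi(T)$ is safe.* Let $\Pi'(t)$ be the convex hull of the back and wall centers. Then

$$\Pi(T)=\Pi'(T)\ \cup\ \bigl([X-b_1,X+b_1]\times[-b_2,b_2]\bigr).$$

The corners of the rectangle are obstacle centers at distance $r$ from $(X,0)$. Every other point of the rectangle is at distance less than $r$ from its nearest corner, and $(X,0)$ itself is in the disk of $O$. A collision-free path must therefore be in $\Pi'(T)$.

For $T\le t\le T+b_2/\varepsilon$ we have $0\le y_+\le b_2<r$, so the disks cover the boundary of $\Pi'(t)$. At the last of these times $\Pi'(t)$ is a segment and has no interior. By Lemma 5, no collision-free path exists. This proves Theorem 1(a). ∎

The trap does not depend on exact grazing. Steps 2 and 3 cover compact subsets of space-time by open disks, so the same sets remain covered after a small displacement of the obstacles. Move the back obstacle slightly backward, and move the others slightly along the unit vectors of Step 1. Each trap obstacle then passes the cone test strictly.

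### B. A Slow Robot

Let $v\le\bar u$. Place three obstacles with velocity $ve_0$ at the points $re_{2\pi i/3}$, $i=0,1,2$. All have $\tau=\infty$. In their common frame they span a triangle with sides $\sqrt3\,r<2r$, so a collision-free path stays in its interior.

An interior point $z\ne0$ has $|z|<r$ and makes an angle of at most $\pi/3$ with some vertex. Its squared distance to that vertex is at most $r^2+|z|^2-r|z|<r^2$. The only collision-free path is therefore the coasting path, which any fourth obstacle with $\tau<\infty$ blocks. This proves Theorem 1(b). ∎

### C. Disjoint Obstacles

Let $r_o<r_r$, so that $2r_o<r$. Choose $b\in(2r_o,r)$ and $0<\varepsilon<\bar u$, and let $n=\lfloor(N-5)/2\rfloor$. In the frame moving with velocity $\bar ue_0$, place fixed obstacles at $(-r,\pm b)$ and at $(2ib,\pm r)$ for $i=0,\dots,n$. All have $\tau=\infty$. Add one obstacle at $(2nb-\varepsilon t,0)$. There are $2n+5\le N$ obstacles, and any two centers are always at least $b>2r_o$ apart.

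The last obstacle has $\tau=(2nb-r)/(v-\bar u+\varepsilon)$. Since $2n-1\ge N-7$, this exceeds $T$ when $b$ is close to $r$ and $\varepsilon$ is small.

Let $\Pi(t)$ be the part of the convex hull of the fixed centers with $x\le2nb-\varepsilon t$. The moving disk covers its right side except possibly for the endpoints, and the fixed disks cover the rest of its boundary. The set contains the robot initially and eventually shrinks to a segment. Lemma 5 gives Proposition 3. ∎

## Appendix B. Proof of Theorem 2

We view a swerve from the frame of one obstacle, bound its direction and curvature, and deduce that the obstacle cannot block two swerves that are $L$ apart. A count then completes the proof.

Rescale time so that $v=1$, and write

$$k=\bar u,\qquad \delta=1-k,\qquad \lambda=\sqrt{1-k^2},\qquad A=\sqrt{1+\beta_{\max}^2}.$$

Thus $e_\alpha=(k,\lambda)$. We write $z\times z'=z_xz'_y-z_yz'_x$.

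### A. Bounds on the Direction and the Curvature

Let $V(t)=e_\theta+\beta e_\theta^\perp$ be the velocity $\dot{\mathbf p}$ at time $t$ after a left swerve begins. The fraction in (3) decreases from $\infty$ to $0$ on $(0,\alpha]$. Hence $\theta$ increases within $[0,\alpha)$, and $\beta=\beta_{\max}$ exactly on an interval $[0,t_0]$ with $t_0\le\alpha\ell_r/\beta_{\max}$. From (1) and (3),

$$
\begin{aligned}
&k\le V_x\le1,\quad V_y>0,\quad |V|\ge1 &&\text{for all }t,\\
&|V|=A,\quad \dot V=(A/R)\,V^\perp &&\text{for }t<t_0,\\
&V_x=k,\quad V_y\ge\lambda &&\text{for }t\ge t_0.
\end{aligned} \tag{7}
$$

Fix an obstacle with velocity $u$, $|u|\le k$. In its frame, its disk $B$ is at rest. Put

$$w=e_0-u,\qquad m=|w|,\qquad W=V-u,\qquad \Gamma(t)=\int_0^tW.$$

The coasting robot is at $tw$. After it starts to turn, the left swerve at time $s$ traces $sw+\Gamma(t)$, $t\ge0$. Note that

$$w_x\ge\delta,\qquad W_x\ge0. \tag{8}$$

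Let $f$ be the unit vector along $e_\alpha-u$. Let $\gamma(t)$ and $\gamma_\infty$ be the counterclockwise angles from $w$ to $W(t)$ and to $f$, and set $M=w\times f=m\sin\gamma_\infty$.

**Lemma 6.** *The angles $\gamma(t)$ and $\gamma_\infty$ lie in $(0,\pi)$, and $\gamma(t)\ge\gamma_\infty$ for $t\ge t_0$. Moreover, $M\ge\delta$.*

*Proof.* Since $|w-e_0|\le k$, we have $|w_y|\le w_xk/\lambda$. By (7), $V_y\ge\sqrt{1-V_x^2}\ge(1-V_x)(1+k)/\lambda$. Therefore

$$w\times W=w\times(V-e_0)=w_xV_y+w_y(1-V_x)\ \ge\ \frac{w_xV_y}{1+k}>0. \tag{9}$$

The same computation applies with $e_\alpha$ in place of $V$. So both angles lie in $(0,\pi)$. For $t\ge t_0$ we have $W=(e_\alpha-u)+(0,V_y-\lambda)$. Thus $f\times W=f_x(V_y-\lambda)\ge0$, which gives $\gamma\ge\gamma_\infty$.

Write $f=Ce_\alpha+Ee_\alpha^\perp$. Then $E=e_\alpha\times f=u\times f$, so $|E|\le k$. Also $C>0$, because $e_\alpha\cdot(e_\alpha-u)\ge\delta$. Hence $C=\sqrt{1-E^2}\ge\lambda$. Now

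$$M=e_0\times f-u\times f=(\lambda C+kE)-E=\lambda C-\delta E.$$

Using $\lambda^2=\delta(1+k)$, we obtain

$$\frac M\delta-1=(k-E)+\frac{1+k}{\lambda}(C-\lambda)\ \ge\ 0. \tag{10}$$

∎

In the obstacle's frame, the radius of curvature of the turn can exceed $R$. The next lemma bounds it in terms of the slack in (10).

**Lemma 7.** *For $t<t_0$ we have $\dot\gamma>0$. If also $\gamma(t)\le\gamma_\infty$, then*

$$\frac{|W|}{\dot\gamma}\ \le\ \frac43R\Bigl(\frac{2M}{\delta}-1\Bigr).$$

*Proof.* Let $e=W/|W|$, $H=V\cdot e$ and $j=-u\cdot e$, so that $|W|=H+j$. We have $H>0$, since $V\cdot W\ge A(A-k)>0$. From $V\times e=u\times e$ we get $A^2-H^2=|u|^2-j^2$, and hence $|j|<H\le A$. By (7),

$$\dot\gamma=\frac{e\times\dot V}{|W|}=\frac{AH}{R|W|}>0.$$

The function $x\mapsto(x+j)^2/x$ is nondecreasing for $x>|j|$. With $j_+=\max(j,0)\le k$, this gives

$$\frac{|W|}{\dot\gamma}=\frac{R(H+j)^2}{AH}\le\frac{R(A+j)^2}{A^2}\le R(1+j_+)^2.$$

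It remains to show that $2M/\delta-1\ge\frac34(1+j_+)^2$. There are two cases.

If $E\le0$, then (10) gives $2M/\delta-1\ge1+2k$. This is at least $\frac34(1+k)^2$, because the difference is $\frac14(1-k)(1+3k)$.

If $E>0$, put $\chi=\gamma_\infty-\gamma\in[0,\pi)$. Then $e=f\cos\chi-f^\perp\sin\chi$ and $u\cdot f^\perp=-E$, so

$$j=-(u\cdot f)\cos\chi-E\sin\chi\ \le\ |u\cdot f|\ \le\ \sqrt{k^2-E^2}.$$

Since $C^2-\lambda^2=k^2-E^2$, equation (10) becomes

$$
\frac M\delta-1=(k^2-E^2)\Bigl(\frac1{k+E}+\frac{1+k}{\lambda(C+\lambda)}\Bigr)\ \ge\ j_+^2\Bigl(\frac1{2k}+\frac{1+k}2\Bigr)\ \ge\ \frac32j_+^2 .
$$

Thus $2M/\delta-1\ge1+3j_+^2=\frac34(1+j_+)^2+\frac14(1-3j_+)^2$. ∎

### B. The Swerves That One Obstacle Blocks

**Lemma 8.** *Suppose that $B$ contains $P_i=s_iw+\Gamma(t_i)$ for $i=1,2$, where $0\le s_1<s_2$ and $t_1,t_2\ge0$. Then $s_2-s_1<3L/2$. If the obstacle has $\tau=\infty$, then $s_2-s_1<L$.*

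*Proof.* *Step 1: two easy cases.* If $t_2\ge t_1$, then (8) gives $2r>(P_2-P_1)_x\ge\delta(s_2-s_1)$. If $B$ contains a point $tw$ with $t\le0$, then $2r>(P_2-tw)_x\ge\delta s_2$. In both cases $s_2-s_1<2r/\delta\le L$. We may therefore assume that $t_2<t_1$ and that, if $\tau=\infty$, the disk $B$ misses the whole line $\mathbb Rw$.

*Step 2: the case $R>3r/4$.* Let $z$ be the unit vector at the counterclockwise angle $\gamma_0=\arcsin(\delta/m)$ from $w$, so that $w\times z=\delta$. Since $M\ge\delta$, we have $\gamma_0\le\gamma_\infty$. By Lemma 6, $W\times z\le0$ for $t\ge t_0$.

The angle from $w$ to $(0,1)$ has sine $w_x/m\ge\delta/m$, so $z$ is a nonnegative combination of $w$ and $(0,1)$. By (9) and $V_x\le1$, it follows that $(V-e_0)\times z\le0$. Hence $W\times z\le\delta$ at all times, and

$$2r>(P_2-P_1)\times z=\delta(s_2-s_1)-\int_{t_2}^{t_1}W\times z\,dt\ \ge\ \delta(s_2-s_1-t_0).$$

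Thus $s_2-s_1<2r/\delta+t_0\le L$, which proves both claims in this case.

*Step 3: a comparison curve for $R\le3r/4$.* Now $L=2r/\delta$. Put

$$R'=r(2M/\delta-1)\ge r,\qquad \bar\gamma=\arcsin(M/m)\le\gamma_\infty .$$

Use coordinates $(\xi,\eta)$ along $w/m$ and $w^\perp/m$. By Lemma 6, $\eta$ increases strictly along $\Gamma$. So $\Gamma$ is a graph $\xi=F(\eta)$ with $F'=\cot\gamma$.

Suppose that $\gamma(t)<\bar\gamma$. Then $t<t_0$ by Lemma 6, and $\gamma<\bar\gamma$ on $[0,t]$ because $\gamma$ increases there. On that interval Lemma 7 gives

$$\frac{d}{d\eta}(1-\cos\gamma)=\frac{\dot\gamma}{|W|}\ge\frac1{R'},$$

so $\cos\gamma(t)\le1-\eta/R'$. At every time, therefore,

$$\gamma\ \ge\ g(\eta):=\arccos\max\{1-\eta/R',\ \cos\bar\gamma\}.$$

Let $G(\eta)=\int_0^\eta\cot g$. Then $F'\le G'$, and $G$ is concave with $G(0)=0$. Its graph follows the semicircle $\sqrt{2R'\eta-\eta^2}$ until the slope is $\cot\bar\gamma$, and then follows the tangent line. Hence

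$$G(\eta)\le R'\,\frac{1-\cos\bar\gamma}{\sin\bar\gamma}+\eta\cot\bar\gamma\qquad(\eta\ge0), \tag{11}$$

$$G(\eta)\ge\sqrt{2r\eta-\eta^2}\qquad(0\le\eta\le2r), \tag{12}$$

where (12) uses $R'\ge r$. Write $P_i=(\xi_i,\eta_i)$. Then $0\le\eta_2<\eta_1$ and $\xi_i=ms_i+F(\eta_i)$, so

$$m(s_2-s_1)\ \le\ \xi_2-\xi_1+G(\eta_1)-G(\eta_2). \tag{13}$$

*Step 4: the first claim.* By concavity, $G(\eta_1)-G(\eta_2)\le G(\eta_1-\eta_2)$. By the Cauchy–Schwarz inequality,

$$\xi_2-\xi_1+(\eta_1-\eta_2)\cot\bar\gamma\ \le\ \frac{|P_2-P_1|}{\sin\bar\gamma}<\frac{2r}{\sin\bar\gamma}.$$

With (11), (13) and $m\sin\bar\gamma=M$, we obtain

$$s_2-s_1<\frac{2r+R'}{M}=\frac rM+\frac{2r}\delta\le\frac{3r}\delta=\frac32L .$$

*Step 5: the second claim.* Let $\tau=\infty$. By Step 1, the center $(\xi_0,\eta_0)$ of $B$ has $\eta_0\ge r$. Put $\eta_i'=\eta_i-\eta_0+r\in(0,2r)$. This lowers both heights by the same amount, so concavity gives $G(\eta_1)-G(\eta_2)\le G(\eta_1')-G(\eta_2')$. Thus (13) yields

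$$m(s_2-s_1)\le\bigl[\xi_2-\xi_0-G(\eta_2')\bigr]+\bigl[G(\eta_1')-(\xi_1-\xi_0)\bigr].$$

Since $P_2\in B$, we have $(\xi_2-\xi_0)^2<2r\eta_2'-(\eta_2')^2$. The first bracket is therefore negative by (12). Since $P_1\in B$, we have $(\eta_1-\eta_0)\cot\bar\gamma-(\xi_1-\xi_0)<r/\sin\bar\gamma$. By (11), the second bracket is less than

$$\frac{R'(1-\cos\bar\gamma)+r(1+\cos\bar\gamma)}{\sin\bar\gamma}\ \le\ \frac{R'+r}{\sin\bar\gamma}.$$

Hence $s_2-s_1<(R'+r)/M=2r/\delta=L$. ∎

The bound $|u|\le k$ is invariant under reflection, so Lemma 8 also holds for right swerves.

### C. Completing the Proof

If every obstacle has $\tau=\infty$, coasting is safe. Otherwise at most $N-1$ obstacles have $\tau=\infty$. The list contains $2\lceil N/2\rceil\ge N$ swerves, each at a time $s\le(N-1)L/2$.

An obstacle with $\tau<\infty$ blocks none of these swerves. Since $\tau-s\ge3L/2$, it does not meet the coasting part. Its disk contains a point $s_2w=s_2w+\Gamma(0)$ with $s_2\ge\tau$. If it met the remaining part of the swerve, Lemma 8 would give $s_2-s<3L/2$, a contradiction.

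An obstacle with $\tau=\infty$ blocks at most one swerve. It meets no coasting part, and by Lemma 8 it cannot meet two swerves on the same side. Suppose that $B$ contained a point $P$ of a left swerve and a point $P'$ of a right swerve. Then $w\times P\ge0\ge w\times P'$ by (9) and its mirror image, and $P_x,P'_x\ge0$ by (8). The segment $PP'$ lies in $B$ and would contain a point $tw$ with $t\ge0$. This contradicts $\tau=\infty$.

At most $N-1$ swerves are blocked, so at least one is collision-free for all time. ∎

## Appendix C. Proof of Corollary 4

Suppose that $c(d,v)>0$, and let $\rho=\sqrt{d^2+r^2}$. Place an obstacle with velocity $-\bar ue_0$ at $\rho e_\psi$, where $0<\psi<\psi_0:=\arcsin(r/\rho)$. By (2),

$$h=(v+\bar u)(d\sin\psi-r\cos\psi)+r\,c(d,v).$$

This tends to $r\,c(d,v)>0$ as $\psi\uparrow\psi_0$, so the obstacle is accepted for $\psi$ near $\psi_0$. In its frame, the coasting ray enters its disk within the tangent length $d$. Hence $\tau\le d/(v+\bar u)$. Theorem 1(a) now gives part (a), which is vacuous for $N\le7$. Theorem 1(b) gives the statement for $v\le\bar u$.

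For part (b), let $D=r+(v+\bar u)(N+2)L/2$. An accepted obstacle with $d<D$ passes the cone test, so it has $\tau=\infty$. An obstacle with $d\ge D$ has

$$\tau\ \ge\ \frac{\rho-r}{v+\bar u}\ \ge\ \frac{(N+2)L}{2}.$$

Theorem 2 therefore applies to any $N$ accepted obstacles. ∎
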